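# Entropy Profiles and the Size of Data Sets Needed to Replace the Cooper-Herskovits Score by Conditional Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a data set must be for the Cooper-Herskovits score and conditional entropy to diverge by at most $\epsilon$ on every Bayesian network structure that respects a given ordering of the attributes. The bound of Baraty and Simovici applies only when $\epsilon$ exceeds a positive quantity, which is at least $6n$ for $n$ binary attributes.

For $0<\epsilon\le1$ and positive conditional entropies, we show that $e^{S}Z^{O(1)}$ rows suffice under the uniform prior. Other priors cost an additive term. The exponent $S$ is obtained from the entropies and domain sizes by linear programming, and $Z$ is polynomially bounded in $n$, $1/\epsilon$, the domain sizes and the reciprocal entropies. If every entropy is at most a quarter of its maximum and $S\ge10^4\ln^2Z$, we construct data sets of size $e^{S-O(\sqrt S\ln Z)}$ on which the substitution fails under the uniform prior. For such entropies $S$ is therefore the exact first-order exponent whenever $\ln^2Z=o(S)$.

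## 1. Introduction

Learning a Bayesian network structure (BNS) from data requires comparing a very large number of candidate graphs. It is therefore useful to know when one score can stand in for another.

A BNS for a data set is a directed acyclic graph on its attributes. It asserts that their joint distribution is the product of the distributions of the attributes given their parents. Three kinds of scores are commonly used to assess it. The first is the Bayesian score of (Cooper and Herskovits 1992), called here the *CH score*. The second is description length, whose connection with the CH score is studied in (Suzuki 1999). The third is the conditional entropy of each node given its parents.

(Baraty and Simovici n.d.) compared the first and third scores. Let $v_i$ be the domain size of the $i$th attribute, $H(i)$ its entropy given all its predecessors, $q_i$ the number of observed configurations of those predecessors, and $N_i'$ its total prior count. Their main result is that the divergence of the two scores is at most $\epsilon$ when the number of rows satisfies

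$$N\ \ge\ \frac{\sum_i\big(6N_i'+5q_i(v_i-1)+\mathsf{UP}(\delta_i)\big)/H(i)}{\epsilon-\sum_i6/H(i)}. \tag{1}$$

Here $\mathsf{UP}(\delta_i)\ge0$, and the denominator must be positive. They left the improvement of (1) as future work.

The strongest related estimates we know come from universal coding, where the difference between the scores is the regret of a Dirichlet mixture. Classical bounds charge a logarithmic amount per parameter (Davisson 1973; Krichevsky and Trofimov 1981). Minimax regret is known precisely for fixed alphabets (Xie and Barron 2000) and large alphabets (Szpankowski and Weinberger 2012), and (Hutter 2013) gives count-dependent bounds for sparse data. Dirichlet scores for networks are analyzed in (Ueno 2010; Scutari 2018).

The classical bounds already remove the restriction on $\epsilon$ in (1), but they still charge for every parent configuration. The observed number $q_i$ grows with the data. Replacing it by $v_1\cdots v_{i-1}$, to obtain a size in advance, gives at least order $2^n$ rows. A separate line of work asks when empirical scores reflect a generating distribution (Friedman and Yakhini 1996; Bhattacharyya et al. 2021). As in (1), we assume nothing about how the data arose.

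Our goal is to find the required size from the entropies and domain sizes alone. Theorem 6 gives an upper bound and, under the conditions in the abstract, a lower bound with the same leading exponent. For $n$ binary attributes the answer can be $2^{n/r+o(n)}$ for any fixed positive integer $r$, and for some entropies $e^{O(\sqrt{n\ln n})}$ rows suffice. We also prove a closed-form bound that contains both (1) and the classical bound, and a necessary size for every individual data set under the uniform prior.

Section 2 studies the gap between the scores. Section 3 proves the size bounds, and Section 4 evaluates them on examples. Section 5 concludes.

## 2. The Gap between CH Score and Conditional Entropy

All logarithms are natural. Let $\mathcal D$ be a multiset of $N$ rows over the list of attributes $\mathbf A=(A_1,\dots,A_n)$, where the active domain of $A_i$ has $v_i\ge2$ values. Write $A_{<i}=(A_1,\dots,A_{i-1})$. The projection of a row on $A_{<i}$ is its *prefix at $i$*, and $q_i$ is the number of distinct such prefixes.

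Let $\mathsf{BNS}_{\mathbf A}$ be the set of structures in which the parents of each $A_i$ lie in $A_{<i}$. In the *complete structure* $\mathcal B_c$ they are all of $A_{<i}$.

In a structure $\mathcal B$, the parents of $A_i$ partition the rows into blocks. Let $n_{ijk}$ count the rows of block $j$ that have the $k$th value of $A_i$, and let $N_{ij}=\sum_kn_{ijk}$. The prior is Dirichlet with parameters $n'_{ijk}+1$, where $n'_{ijk}\ge0$, and it is *uniform* if all $n'_{ijk}$ vanish. Put $N'_{ij}=\sum_kn'_{ijk}$. Let $N_i'$ bound $\sum_jN'_{ij}$ over all structures, and let $N'=\max_iN_i'$. The logarithmic CH score and the conditional entropy of node $i$ are

$$g_i=\sum_j\ln\left[\frac{\Gamma(N'_{ij}+v_i)}{\Gamma(N_{ij}+N'_{ij}+v_i)}\prod_k\frac{\Gamma(n_{ijk}+n'_{ijk}+1)}{\Gamma(n'_{ijk}+1)}\right],\qquad H_{\mathcal B}(i)=-\sum_{j,k}\frac{n_{ijk}}N\ln\frac{n_{ijk}}{N_{ij}}.$$

Write $H(i)=H_{\mathcal B_c}(i)$, so that $H(i)\le H_{\mathcal B}(i)$. As in (1), we assume throughout that $H(i)>0$.

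**Definition 1** The *gap* at node $i$ is $\Delta_i(\mathcal B)=-g_i-NH_{\mathcal B}(i)$. The *divergence* of $\mathcal B$ is

$$\mathrm{div}(\mathcal D,\mathcal B)=\sum_{i=1}^n\frac{\Delta_i(\mathcal B)}{NH_{\mathcal B}(i)}.$$

This is the normalization of Baraty and Simovici. Their numerator is the width of a particular interval used to estimate the gap. We use the gap itself, so that lower bounds do not depend on a method of estimation.

For $x,c\ge0$ define, by continuity at zero,

$$\phi(x,c)=\int_0^x\ln(1+c/t)\,dt=x\ln(1+c/x)+c\ln(1+x/c).$$

This function is nondecreasing in each argument, concave and homogeneous of degree one, hence superadditive. Its tangent planes give, for every $t>0$,

$$\phi(x,c)\le tx+c\ln(1+1/t),\qquad\text{and hence}\qquad\phi(x,c)\le2\sqrt{xc}. \tag{2}$$

The gap is a sum over blocks. Let $R(x)$ be the contribution of a block with counts $x=(x_1,\dots,x_v)$, size $m\ge1$ and total prior count $c$. Part (a) below is the classical coding estimate.

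**Lemma 2**

(a) *We have $0\le R(x)\le\min\{\phi(m,c+v-1),\ m\ln v+\phi(m,c)\}$.*

(b) *Under the uniform prior, $R(x)\ge\phi(m,v-1)/10$, and $R(x)=\ln v$ if $m=1$.*

*Proof.* (a) $R$ is the logarithm of the ratio of the maximum likelihood to an average likelihood, so $R\ge0$. The maximum is at most $\prod_kx_k!/m!$. The average is at least $\Gamma(c+v)\prod_kx_k!/\Gamma(m+c+v)$. Hence

$$R(x)\le\sum_{t=1}^m\ln\Big(1+\frac{c+v-1}t\Big).$$

Comparison with the integral gives the first bound. For the second, first use $1+(c+v-1)/t\le v(1+c/t)$.

(b) Let $F_b(t)=\ln\Gamma(t+b)-\ln\Gamma(b)+t-t\ln t$. Then

$$R(x)=F_v(m)-\sum_kF_1(x_k), \tag{3}$$

which equals $\ln v$ for $m=1$. The inequality $\ln u\ge\int_{u-1/2}^{u+1/2}\ln t\,dt$ gives $F_v(m)\ge\phi(m,v-\frac12)\ge\phi(m,\frac{3v}4)$. It therefore suffices to show $\sum_kF_1(x_k)\le0.9\,\phi(m,\frac{3v}4)$.

Stirling's bound gives $F_1(u)\le1+\frac12\ln u\le u$ for integers $u\ge1$. If $m\le v$, the sum is at most $m$, and the claim follows from $\phi(1,\frac34)>1.19$. If $m\ge v$, concavity bounds the sum by $v+\frac v2\ln\frac mv$. This expression satisfies the claim at $m=v$, and its derivative in $m$ is $\frac v{2m}\le0.9\ln(1+\frac{3v}{4m})$. □

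**Lemma 3** *Suppose that deleting at most $\beta N$ rows leaves at most $Q$ distinct prefixes at $i$. Then every $\mathcal B\in\mathsf{BNS}_{\mathbf A}$ satisfies*

$$\Delta_i(\mathcal B)\le\beta N\ln v_i+\phi\big(N,\ N_i'+(v_i-1)Q\big).$$

*Proof.* At most $Q$ parent blocks contain an undeleted row. Apply the first bound of Lemma 2(a) to these blocks and the second bound to the others. Add the results using superadditivity. □

Next we show that under the uniform prior the complete structure is exactly the worst one.

**Theorem 4** *Under the uniform prior, adding parents to $A_i$ never decreases $\Delta_i$. Consequently $\mathrm{div}(\mathcal D,\mathcal B)\le\mathrm{div}(\mathcal D,\mathcal B_c)$ for all $\mathcal B\in\mathsf{BNS}_{\mathbf A}$.*

*Proof.* Adding parents splits blocks, so it suffices to prove $R(x+x')\le R(x)+R(x')$. Put $\partial f(a,b)=f(a)+f(b)-f(a+b)$. This is nonnegative when $f$ is concave and $f(0)=0$. Let $G_c=\partial\phi(\cdot,c)$.

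The standard trigamma bounds $\frac1u+\frac1{2u^2}\le\psi'(u)\le\frac1{u-1/2}$ give

$$\psi'(t+1)\ge\frac1{t+3/4},\qquad\psi'(t+v)\le\frac1{t+3v/4}.$$

Thus $\phi(\cdot,\frac34)-F_1$ and $F_v-\phi(\cdot,\frac{3v}4)$ are concave. It follows that $\partial F_1\le G_{3/4}$ and $G_{3v/4}\le\partial F_v$.

Moreover, $G_c$ is concave. With $\omega(t)=c/(t(t+c))$, its Hessian form at $(a,b)$ is

$$\omega(a+b)(\xi+\zeta)^2-\omega(a)\xi^2-\omega(b)\zeta^2.$$

This is nonpositive by the Cauchy-Schwarz inequality, since $1/\omega$ is superadditive. If the blocks have sizes $m$ and $m'$, then

$$\sum_k\partial F_1(x_k,x_k')\le vG_{3/4}\Big(\frac mv,\frac{m'}v\Big)=G_{3v/4}(m,m')\le\partial F_v(m,m').$$

By (3), this is the required inequality. □

In particular, the CH score with uniform prior is regular in the sense of (Suzuki 2017): added parents that do not lower the entropy do not raise the score.

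## 3. Determining the Size of the Data Set for CH to Entropy Substitution

A *profile* is a list of pairs $(v_i,h_i)$ with integers $v_i\ge2$ and $0<h_i\le\ln v_i$. The profile of a data set has $h_i=H(i)$. For a profile and a tolerance $\epsilon$, put

$$W_i=\sum_{k\ge i}\frac{\ln v_k}{h_k},\qquad V=\max_iv_i,\qquad Z=\frac{VW_1}\epsilon,\qquad L=\ln Z.$$

Under the uniform prior, a row whose prefix at $i$ is unique adds $\ln v_k$ to $\Delta_k(\mathcal B_c)$ for every $k\ge i$, and so adds $W_i/N$ to the divergence. To become unique, it needs about $\ln N$ units of entropy from the earlier columns. Column $l$ can supply at most $\ln v_l$ to any group of rows, and only $h_l$ on average. This suggests the following allocation problem.

**Definition 5** A *plan* consists of numbers $\beta_i\ge0$ for $1\le i\le n$ and $y_{il}\in[0,\ln v_l]$ for $l<i$, such that

$$\sum_{i>l}\beta_iy_{il}\le h_l\qquad\text{for all }l.$$

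Its *value* is $\sum_i\beta_iW_i$. Its *level* is the minimum of $\sum_{l<i}y_{il}$ over the indices with $\beta_i>0$. The *substitution exponent* $S=S(\epsilon)$ is the largest level of a plan of value $\epsilon$.

For fixed $s$, the existence of a plan of value $\epsilon$ and level at least $s$ is a linear feasibility problem in the $O(n^2)$ variables $\beta_i$ and $\beta_iy_{il}$. Thus $S$ is attained, by compactness, and can be computed by bisection. Multiplying all $h_i$ by a common factor leaves $S$ unchanged. Linear programs over entropies are also used to bound the sizes of database queries (Suciu 2023), with different constraints.

**Theorem 6** *Let $0<\epsilon\le1$.*

(a) *Suppose that a data set satisfies*

$$N\ge12\,Z^8\,(e^{S}+N'),$$

*where $S$ and $Z$ are computed from its profile. Then $\mathrm{div}(\mathcal D,\mathcal B)\le\epsilon$ for all $\mathcal B\in\mathsf{BNS}_{\mathbf A}$.*

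(b) *Let a profile satisfy $h_i\le\frac14\ln v_i$ for all $i$, and $S\ge10^4L^2$. For every integer $N$ with*

$$0.9\,S\le\ln N\le S-6L\sqrt S$$

*there is a data set with $N$ rows, active domain sizes $v_i$ and entropies $h_i-\frac{\ln(eN)}N\le H(i)\le h_i$, such that $\mathrm{div}(\mathcal D,\mathcal B_c)>\epsilon$ under the uniform prior.*

We use two elementary facts.

- **(E1)** Conditional entropy is concave. So if the distribution of the rows is a mixture $\sum_a\beta_a\nu_a$, then $\sum_a\beta_aH_{\nu_a}(A_l\mid A_{<l})\le H(l)$.
- **(E2)** In a table with $m$ rows, changing one entry of a column changes its entropy, conditional or not, by at most $\ln(em)/m$. Indeed, the increments of $u\ln u$ on $\{0,\dots,m\}$ lie in $[0,\ln(em)]$. Also, a column spread as evenly as possible over $v$ values has entropy at least $\ln v-v/m$.

*Proof of (a).* We have $n\le W_1\le Z/2$, $V\le Z$ and $S+1\le nV\le\epsilon Z$.

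Consider a plan of level at least $S+1$ and value $\epsilon'>0$. Then $\epsilon'<\epsilon$, since otherwise we could scale down the $\beta_i$ and contradict the definition of $S$. Multiplying the $\beta_i$ by $\epsilon/\epsilon'$ and the $y_{il}$ by $\epsilon'/\epsilon$ gives a plan of value $\epsilon$. Hence $(S+1)\epsilon'/\epsilon\le S$, and so

$$\epsilon'\le\epsilon-1/Z. \tag{4}$$

This also holds when $\epsilon'=0$.

Put $\tau=Z^{-3}$. Call a row *rare at $i$* if its prefix at $i$ occurs fewer than $\tau e^{-S-1}N$ times. A rare row remains rare at later indices. Let $E_i$ be the set of rows that are first rare at $i$, and let $\beta_i=|E_i|/N$. Let $y_{il}$ be the entropy of $A_l$ given $A_{<l}$ within $E_i$.

If $\beta_i\ge\tau$, every prefix at $i$ has relative frequency below $e^{-S-1}$ within $E_i$. The chain rule then gives $\sum_{l<i}y_{il}\ge S+1$. By (E1), these indices form a plan. Applying (4) and adding the remaining indices, we obtain

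$$\sum_i\beta_iW_i\le\epsilon-\frac1Z+n\tau W_1\le\epsilon-\frac3{4Z}.$$

The rows that are not rare at $k$ have at most $e^{S+1}/\tau$ prefixes. By hypothesis,

$$N'+Ve^{S+1}/\tau\le3Z^4(e^S+N')\le N/(4Z^4).$$

Lemma 3 and (2) give $\Delta_k(\mathcal B)/N\le\ln v_k\sum_{i\le k}\beta_i+Z^{-2}$. Divide by $H(k)$ and sum over $k$. Since $\sum_k1/H(k)\le W_1/\ln2<3Z/4$,

$$\mathrm{div}(\mathcal D,\mathcal B)\le\sum_i\beta_iW_i+\frac3{4Z}\le\epsilon.\qquad\square$$

*Proof of (b).* We realize an optimal plan by a data set. The difficulty is that groups of rows following different parts of the plan must first be separated from one another, without exceeding the entropy of any column.

Put $\tau=Z^{-3}$ and $\xi=S^{-1/2}$. The hypotheses imply

$$W_i\ge4,\quad Z\ge8n,\quad L\ge2,\quad S\le nV\le Z,\quad h_l\ge1/Z,\quad\xi\le1/200,\quad N\ge Z^{1000}.$$

The plan with the single index $n$, $\beta_n=\epsilon/W_n$ and $y_{nl}=4h_l$ shows that

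$$\sum_{l<n}h_l\le S/4\le(\ln N)/3.6. \tag{5}$$

Take an optimal plan, and decrease its $y_{il}$ so that $\sum_ly_{il}=S$ whenever $\beta_i>0$. Retain only the indices with $\beta_i\ge3\tau$. For these, put

$$m_i=\lfloor(1+\xi)\beta_iN\rfloor,\qquad z_{il}=(1-2\xi)y_{il}.$$

Then $m_i\ge2\tau N$, $\sum_im_i\le0.26N$, and

$$\sum_{i>l}m_iz_{il}\le(1-\xi)Nh_l. \tag{6}$$

Let $p_i<i$ be the least index with $\sum_{l\le p_i}z_{il}\ge24L^2$. The columns up to $p_i$ will separate a group of rows from the rest. The columns between $p_i$ and $i$ will make its rows unique.

*Step 1: tables with few repeated rows.* Let $i$ be retained and $\tau N\le m\le N$. We claim there is an $m$-row table on the columns $p_i<l<i$ in which column $l$ has entropy at most $z_{il}$ and all but at most $\tau m$ rows are unique.

Pass from a constant column to an evenly spread one, an entry at a time. By (E2), we meet a column whose distribution $P_l$ has entropy in $[z_{il}-1/n,\,z_{il}]$. The sum $\mu$ of these entropies satisfies

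$$S\ge\mu\ge S-2\sqrt S-24L^2-L-1\ge S-2L\sqrt S\ge\ln N+4L\sqrt S.$$

Shuffle the columns independently at random. A fixed row then has independent entries $X_l\sim P_l$. Let $U_l=-\ln P_l(X_l)$. Splitting according to whether $U_l\le L$ gives $\mathbb EU_l^2\le L\,\mathbb EU_l+VL^2e^{-L}$. Hence $\sum_l\mathbb EU_l^2\le2LS$.

Given the fixed row, any other row equals it with probability at most $e^{-\sum_lU_l}$. Use $\min(1,u)\le u^\xi$ and $e^{-u}\le1-u+u^2/2$ for $u\ge0$, as in the usual lower-tail bound for nonnegative variables. The probability that the fixed row is repeated is at most

$$N^\xi\prod_l\mathbb Ee^{-\xi U_l}\le\exp\big(-\xi(\mu-\ln N)+\xi^2LS\big)\le e^{-3L}=\tau.$$

The claim follows by averaging.

*Step 2: building the columns.* Column $l$ takes values in $\{0,\dots,v_l-1\}$. At each stage, a *block* is a class of rows that agree on all columns built so far. A block is *small* if it has at most $\tau N$ rows.

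Immediately after column $p_i$, we *commit* a set $E_i$ of previously uncommitted rows. It is a union of small blocks and satisfies

$$m_i-\tau N\le|E_i|\le m_i. \tag{7}$$

Step 3 shows that this is possible at each such stage. On $E_i$, the columns $p_i<l<i$ are filled with the table of Step 1, and the columns $l\ge i$ with zeros. Uncommitted rows are *free*.

Fix in advance disjoint, cyclically ordered sets $T_i$ of $m_i$ rows. To build column $l$, for each $i$ with $l\le p_i$ we *mark* the next $\lfloor m_iz_{il}/(4L)\rfloor\le m_i$ rows of $T_i$. Marks apply to this column only. In each free block, assign *target values* spread as evenly as possible over the domain, giving the nonzero targets to marked rows first.

By induction and (5), the previous columns have joint entropy at most $(\ln N)/3.6$. By Markov's inequality, at most $0.31N$ rows lie in blocks of size below $N^{1/10}$. Thus at least $0.43N$ rows lie in free blocks of size at least $N^{1/10}$. If all free rows received their targets, (E2) would give

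$$H(l)\ge0.43\cdot0.9\ln v_l>h_l. \tag{8}$$

Start instead by giving targets only to the marked free rows and to at most $V$ further rows of a largest free block, chosen so that every nonzero value occurs. Give zero to all other free rows. If $a$ free entries are nonzero, the free rows contribute to $NH(l)$ at most

$$a\ln(eNV/a)\le a\ln(V/\tau)+\tau N\le4La+\tau N.$$

Each committed $E_i$ is a union of blocks. It contributes at most $m_iz_{il}$ if $l<i$, and zero otherwise. By (6), this starting column satisfies

$$NH(l)\le\sum_{i>l}m_iz_{il}+4LV+\tau N\le(1-\xi)Nh_l+2\tau N\le Nh_l,$$

where the last step uses $\xi h_l\ge Z^{-3/2}\ge2\tau$.

Now give the remaining free rows their targets one at a time, stopping just before $H(l)$ first exceeds $h_l$. By (8) and (E2), we obtain $h_l-\ln(eN)/N\le H(l)\le h_l$. All $v_l$ values occur in the resulting column.

*Step 3: the commitments are possible.* Suppose a marked free row lies in a block of size $b$ before column $l$. We claim that its new block has size at most $\lceil b/2\rceil$. If its target is nonzero, the new block is contained in a target class. If its target is zero, all rows with nonzero targets in the old block were marked, so the whole block has its target values. The claim holds in both cases.

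Up to column $p_i$, every row of $T_i$ is marked at least $6L-n/m_i-1\ge5L$ times. If it is still free, its block has size at most $\lceil2^{-5L}N\rceil\le\tau N$. If it was committed earlier, its block is already small.

Make the commitments in order of $p_i$, breaking ties arbitrarily. When $i$ is reached, the small blocks contain $T_i$ and all earlier sets $T_{i'}$. Each earlier commitment used at most $m_{i'}$ rows. So at least $m_i$ free rows lie in small blocks, and taking whole blocks one at a time achieves (7).

*Step 4: the divergence.* By Step 1 and (7), at least $((1+\xi)\beta_i-3\tau)N$ rows of $E_i$ have a unique prefix at $i$. They are unique in the whole data set, because $E_i$ is a union of blocks. By Lemma 2, each contributes $\ln v_k$ to $\Delta_k(\mathcal B_c)$ for every $k\ge i$, and all other contributions are nonnegative.

A discarded index has $(1+\xi)\beta_i\le4\tau$. Since $H(k)\le h_k$, $n\le Z/8$ and $W_1\le\epsilon Z/2$,

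$$\mathrm{div}(\mathcal D,\mathcal B_c)\ge(1+\xi)\epsilon-4n\tau W_1\ge\epsilon\Big(1+\xi-\frac1{4Z}\Big)>\epsilon.\qquad\square$$

The factor $Z^8$ makes Theorem 6 most useful when there are many attributes. Treating each node separately gives a formula with small constants. Define

$$Q_i(\beta)=\prod_{l<i}\min\{v_l,\ e^{H(l)/\beta}\}\quad(0<\beta\le1),\qquad Q_i(0)=\prod_{l<i}v_l.$$

**Theorem 7** *Let $\epsilon>0$. Choose $t>0$ and $\beta_i\in[0,1]$ so that the denominator below is positive. If*

$$N\ \ge\ \frac{\ln(1+1/t)\sum_i\big(N_i'+(v_i-1)\min\{q_i,Q_i(\beta_i)\}\big)/H(i)}{\epsilon-\sum_i(t+\beta_i\ln v_i)/H(i)},$$

*then $\mathrm{div}(\mathcal D,\mathcal B)\le\epsilon$ for all $\mathcal B\in\mathsf{BNS}_{\mathbf A}$.*

*Proof.* Fix $i$ and $\beta=\beta_i>0$, and let $Q=Q_i(\beta)$. Let $p$ be the distribution of the prefixes at $i$. By (E1) and the chain rule, every distribution $\nu$ with $\beta\nu\le p$ has entropy at most $\ln Q$.

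Let $C$ be the set of prefixes of probability at least $\beta/Q$. If $|C|>Q$, the uniform distribution on $C$ would violate this entropy bound. If the complement of $C$ had probability above $\beta$, then $p$ conditioned on that complement would violate it. Thus Lemma 3 applies with $\beta$ and $Q$.

Lemma 3 also applies with no deleted rows and $q_i$ prefixes, which covers the case $\beta_i=0$. Use (2), divide by $NH(i)$ and sum over $i$. □

Without the truncation at $v_l$, the covering argument is the familiar consequence of Markov's inequality for $-\ln p$. Taking all $\beta_i=0$ gives the classical coding bound. Taking also $t=1$ gives a weaker requirement than (1), whether the entropies in (1) are read in bits or in nats.

Theorem 6(b) concerns the worst data set with a given profile. The same function $Q_i$ gives a size that every data set needs.

**Theorem 8** *Under the uniform prior, $\mathrm{div}(\mathcal D,\mathcal B_c)\le\epsilon$ implies*

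$$N\ge\frac1{10\epsilon}\sum_i\frac{(v_i-1)Q_i(1)}{H(i)}\,\ln\frac1{10\epsilon H(i)}.$$

*Proof.* Put $x_i=(v_i-1)Q_i(1)/N$. The function $u\mapsto\phi(1,e^u)$ is convex, and $\ln Q_i(1)$ is the entropy of $A_{<i}$. By Lemma 2(b) and Jensen's inequality,

$$\frac{10\Delta_i(\mathcal B_c)}N\ge\sum_j\frac{N_{ij}}N\,\phi\Big(1,\frac{v_i-1}{N_{ij}}\Big)\ge\phi(1,x_i).$$

Hence $\sum_i\phi(1,x_i)/H(i)\le10\epsilon$. In particular, $x_i/(1+x_i)\le\ln(1+x_i)\le10\epsilon H(i)$. Therefore

$$\phi(1,x_i)\ge x_i\ln(1+1/x_i)\ge x_i\ln\frac1{10\epsilon H(i)}.$$

Substituting this in the sum proves the theorem. □

## 4. Worked Examples

We evaluate the bounds analytically, under the uniform prior. In the first three examples the attributes are binary, and $\epsilon\in(0,1]$ and $h\in(0,\frac14\ln2]$ are fixed. Counting all possible parent configurations requires at least order $2^n$ rows in each of them. The *threshold* is the worst-case size, as bracketed by the two parts of Theorem 6.

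**Equal entropies.** Let $h_i=h$ for all $i$. The single index $n$ with all $y_{nl}=\ln2$ gives $S=(n-1)\ln2$. The threshold is $2^{n+o(n)}$, so counting configurations gives the right exponent here.

**Rare attributes followed by common ones.** Let $n=2m$ and fix $\kappa>0$. Give the first $m$ attributes entropy $\kappa h/m$ and the others entropy $h$.

Consider a plan of level $(m+d)\ln2$ with $d>0$. An index $i=n-k+1$ in use has $k\le m-d$ and $W_i=k\ln2/h$. It must draw at least $(d+k)\ln2$ from the first $m$ columns, whose total entropy is $\kappa h$. The value is therefore at most $\kappa\max_kk/(d+k)\le\kappa(1-d/m)$.

Conversely, if $\kappa>\epsilon$, use the single index with $k=\lceil m\epsilon/\kappa\rceil$ and all $y_{il}=\ln2$. If $\kappa\le\epsilon$, use $k=1$ and only the columns after the $m$th. Since $L=O(\ln m)$, the binary logarithm of the threshold is

$$m\big(1+\max\{0,\,1-\epsilon/\kappa\}\big)+O(\sqrt m\ln m).$$

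The rare attributes have no first-order effect until their total entropy exceeds $\epsilon h$.

**Several scales.** Let $n=rm$ with $m\ge2$. Divide the attributes into $r$ consecutive groups of size $m$, and give those in group $b$ entropy $h^{(b)}=hm^{-2(r-b)}$.

In a plan of level $m\ln2+d$ with $d>0$, an index in group $b$ draws at least $d$ from earlier groups. Their total entropy is at most $2h^{(b)}/m$, while $W_i\le2m\ln2/h^{(b)}$. Each group therefore contributes at most $3/d$ to the value. Together with the plan that uses only the last group, this gives

$$(m-1)\ln2\le S\le m\ln2+3r/\epsilon.$$

Here $L=O(r\ln m)$. For fixed $r$ the threshold is $2^{n/r+o(n)}$. For $r$ of order $\sqrt{n/\ln n}$, Theorem 6(a) shows that $e^{O(\sqrt{n\ln n})}$ rows suffice.

**Small tolerance.** Repeat a fixed data set many times, and let $r_i$ count its distinct projections on $A_1,\dots,A_i$. Stirling's formula and (3) give

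$$\Delta_i(\mathcal B_c)=\tfrac12\big((2v_i-1)q_i-r_i\big)\ln N+O(1).$$

Since $q_i\le r_i\le v_iq_i$, the coefficient of $\ln N$ lies between $\frac12(v_i-1)q_i$ and $(v_i-1)q_i$. As $\epsilon\to0$, Theorem 7 with $\beta_i=0$ and $t=\epsilon/\ln(1/\epsilon)$ is thus within a factor $2+o(1)$ of the least sufficient size.

## 5. Conclusion and Future Work

A sufficient size for replacing the CH score by conditional entropy can be computed from the entropy profile by linear programming. It can be far smaller than the number of parameters of the complete structure. Under the uniform prior and for $\epsilon\le1$, its exponent is exact to first order when each entropy is at most a quarter of its maximum and $\ln^2Z=o(S)$.

The restriction to a quarter is used only in the construction for the lower bound, and we have not removed it. The true order of the second term in the exponent also remains open.

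## References

Baraty, S., and Simovici, D. A. n.d. Large data sets, conditional entropy and the Cooper-Herskovitz Bayesian score. University of Massachusetts Boston.

Bhattacharyya, A.; Gayen, S.; Price, E.; and Vinodchandran, N. V. 2021. Near-optimal learning of tree-structured distributions by Chow-Liu. In *STOC*. arXiv:2011.04144.

Cooper, G. F., and Herskovits, E. 1992. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning* 9:309–347.

Davisson, L. D. 1973. Universal noiseless coding. *IEEE Trans. Information Theory* 19:783–795.

Friedman, N., and Yakhini, Z. 1996. On the sample complexity of learning Bayesian networks. In *UAI*. arXiv:1302.3579.

Hutter, M. 2013. Sparse adaptive Dirichlet-multinomial-like processes. In *COLT*. arXiv:1305.3671.

Krichevsky, R. E., and Trofimov, V. K. 1981. The performance of universal encoding. *IEEE Trans. Information Theory* 27:199–207.

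Scutari, M. 2018. Dirichlet Bayesian network scores and the maximum relative entropy principle. *Behaviormetrika*. arXiv:1708.00689.

Suciu, D. 2023. Applications of information inequalities to database theory problems. arXiv:2304.11996.

Suzuki, J. 1999. Learning Bayesian belief networks based on the MDL principle: An efficient algorithm using the branch and bound technique. *IEICE Trans. Information and Systems* 356–367.

Suzuki, J. 2017. A theoretical analysis of the BDeu scores in Bayesian network structure learning. *Behaviormetrika*. arXiv:1607.04427.

Szpankowski, W., and Weinberger, M. J. 2012. Minimax pointwise redundancy for memoryless models over large alphabets. *IEEE Trans. Information Theory* 58:4094–4104.

Ueno, M. 2010. Learning networks determined by the ratio of prior and data. In *UAI*. arXiv:1203.3521.

Xie, Q., and Barron, A. R. 2000. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Information Theory* 46:431–445.
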